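# Accuracy Limits of Spiking Control for Periodic Orbits in Underactuated Robots: A Ripple-Balance Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an underactuated robot can reproduce a periodic motion, up to a time shift, when its motors deliver only impulses of a fixed amplitude $a$. Spikes that carry a load force a velocity ripple, and the square of this ripple drives the passive joints. An algebraic condition, which we call *balance*, decides whether this force can be cancelled. Assume that the transverse linearization is controllable. If the orbit is balanced, then for every $a>0$ a feedback with unbounded firing rate gives local exponential convergence of the positions. Suppose further that the nominal torques are nonresonant, $a$ is small, and the velocity error must be $O(a)$. Then the least position error at firing rate $R\ge C/a$ has order $a/R$ for balanced orbits. For all other orbits it has order $a^2$, even if $R=\infty$. For a single motor whose nominal torque vanishes on no interval, balance is necessary and sufficient for convergence at each amplitude, with no restriction on velocities. Orbits of the Acrobot are balanced, while rotations of the Butterfly robot are not.

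## I. INTRODUCTION

A neuromorphic controller acts through spikes of one fixed amplitude and chooses only their times and signs. Surov and Sumenkov [1] applied such a controller to periodic orbits of underactuated robots. They proved practical stability of the hybrid transverse linearization, with the nominal torque supplied as an analog signal. They also raised the question of which stabilization properties fixed-amplitude spikes can achieve in principle.

Existing theory mainly gives upper bounds on the residual error of particular controllers. For linear plants these come from emulation [2] or from greedy Lyapunov rules [3], and both methods have been extended to nonlinear plants [4], [5]. Asymptotic convergence is obtained in [6], [7] by varying the size of the impulses. The pendulum cycles in [8], [9] are exponentially stable, but they are created by the spikes rather than prescribed.

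Every spike changes the velocity by an amount of order $a$, so the velocity cannot converge while firing continues. The positions, however, are continuous, and one might expect faster firing to make them as accurate as desired. This paper shows that the answer depends on the mechanical structure of the robot. Let the transverse linearization be controllable and the nominal torques nonresonant. For small $a$, velocity error $O(a)$ and firing rate $C/a\le R\le\infty$, the least position error over all spike trains has order
$$
a/R\quad\text{if the orbit is balanced},\qquad a^2\quad\text{otherwise}.
$$
In particular, under these assumptions there is a gap. If some spike trains achieve position error $o(a^2)$ and velocity error $O(a)$ as $a\to0$, then a feedback achieves zero asymptotic position error at *every* amplitude. The results concern the full nonlinear dynamics, with any number of motors and no analog feedforward.

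The quadratic form behind the criterion is classical. It appears as the symmetric product in vibrational control [10], and as the orthogonal curvature of Bressan and Rampazzo [11], whose vanishing makes a system "fit for jumps". Its indefiniteness enters local controllability tests [12]. In those settings the designer chooses whether to vibrate. The new point is that spikes carrying a nonresonant load *must* vibrate every actuated direction. Our controller also borrows the rounding rule of triangular dither [13] and the Gramian feedback of [14].

Section II states the problem and defines balance. Section III constructs the feedback, and Section IV proves the matching lower bounds. Section V evaluates the criterion for benchmark robots. Section VI concludes.

## II. Problem Statement

Consider the robot
$$
M(q)\ddot q=N(q,\dot q)+F(q)u,\qquad q\in\mathbb R^n,\quad u\in\mathbb R^m,\quad m<n, \tag{1}
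$$
with angles taken modulo their periods. All data are smooth, $M$ is invertible, $F$ has rank $m$, and $N$ is a polynomial of degree at most two in $\dot q$. Let $q_\star,u_\star$ be a smooth, nonconstant, $T$-periodic solution. We call $u_\star$ the *load*.

A *motion of amplitude $a$* is a solution of (1) on $[0,\infty)$ with
$$
u=a\sum_k s_k\,\delta(t-t_k),\qquad s_k\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\},
$$
where each bounded interval contains finitely many spikes. Thus $q$ is continuous and $\dot q$ jumps by $aM^{-1}Fs_k$ at $t_k$. The *firing rate* is $\limsup_{t\to\infty}\#\{k:t_k\le t\}/t$.

**Definition 1.** A motion has *accuracy* $(\varepsilon,\rho)$ if for every sufficiently large $t$ there is a phase $\theta$ such that
$$
|q(t+s)-q_\star(\theta+s)|\le\varepsilon,\qquad|\dot q(t+s)-\dot q_\star(\theta+s)|\le\rho\qquad(0\le s\le T).
$$
The value $\rho=\infty$ is allowed.

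Since $\theta$ may depend on $t$, the definition tolerates unbounded phase drift. It measures the path and the timing within one period.

**Problem 1.** Find the least position error $\varepsilon$ attainable with a given amplitude and firing rate, and decide when it is zero.

We use two assumptions.

**Assumption 1.** The transverse linearization [15] is controllable. That is, no nonzero solution of the adjoint variational equation annihilates both the input directions and the tangent to the orbit for all $t\ge0$.

**Assumption 2.** The load is *nonresonant*: for each $k\in\mathbb Z^m\setminus\{0\}$, we have $k^\top u_\star(t)\neq0$ for almost all $t$.

An analog torque depending on $q$, as in [1], can be included in $N$. The load is then the part of the required torque that this signal fails to supply. If the feedforward is perfect, the load is zero and our lower bounds do not apply.

### A. Robot Dynamics in Momentum Coordinates

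As usual, we suppose that near the reference path there is a smooth invertible matrix $D(q)$ with $DF=(\mathbf I_m,0)^\top$. Put $L=DM$, and write $L(q)\dot q=(v,y)$ with $v\in\mathbb R^m$ and $y\in\mathbb R^{n-m}$. With $x=(q,y)$, system (1) becomes
$$
\dot x=f(x,v),\qquad\dot v=g(x,v)+u. \tag{2}
$$
A spike leaves $x$ unchanged and adds $as_k$ to $v$. The functions $f,g$ have degree at most two in $(v,y)$, and $\dot q$ is linear in $(v,y)$.

Let $v^\top H_j(q)v$, with $H_j$ symmetric, be the part of $\dot y_j$ that is quadratic in $v$. For symmetric $S$ and $p\in\mathbb R^{n-m}$, set
$$
H(q)[S]=\big(\operatorname{tr}H_j(q)S\big)_{j},\qquad H_p=\sum_jp_jH_j .
$$
Padding $H$ with zeros in the $q$-rows where needed, we have the exact expansion
$$
f(x,v+z)=f(x,v)+f_v(x,v)z+H(q)[zz^\top]. \tag{3}
$$
Thus $H[S]$ is the mean force exerted on the passive directions by a ripple of covariance $S$.

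**Definition 2.** The orbit is *balanced* if there is $\lambda\ge1$ such that, for every $t$, some symmetric $S$ satisfies
$$
\mathbf I\le S\le\lambda\mathbf I,\qquad H(q_\star(t))[S]=0. \tag{4}
$$
It is *definite at $t$* if $H_p(q_\star(t))>0$ for some $p$. We put $\kappa=0$ for balanced orbits and $\kappa=1$ otherwise.

Another choice of $D$ multiplies $H$ by an invertible matrix, so both notions are independent of $D$.

*Remark 1.* For $m=1$, either $H\equiv0$ along the orbit, which is then balanced, or the orbit is definite somewhere. For general $m$, the orbit is balanced if $H_p$ is indefinite for all $p\ne0$ and all phases. Indeed, by compactness there is then one $\lambda$ such that, for each phase and each $p$, some $S=\mathbf I+(\lambda-1)\mathbf n\mathbf n^\top$ with $|\mathbf n|=1$ has $\operatorname{tr}H_pS\le0$. The separation theorem gives (4).

Below, $c$ and $C$ denote positive constants that may change from line to line.

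## III. Spiking Feedback for Orbital Stabilization

The controller divides time into short frames. In each frame it prescribes both the mean of $v$, which stabilizes the orbit, and the covariance of $v$, which cancels the ripple force.

### A. Spike Patterns with Prescribed Ripple

**Claim 1.** *For every $\lambda\ge1$ there are $\ell,\gamma>0$ with the following property. If $|\zeta_0|_\infty\le2$ and $\mathbf I\le S\le\lambda\mathbf I$, there is a piecewise constant $\zeta:[0,1]\to\zeta_0+\mathbb Z^m$ such that*
$$
\zeta(0)=\zeta_0,\quad|\zeta(1)|_\infty\le\tfrac12,\quad|\zeta|_\infty\le\ell,\quad\int_0^1\zeta=0,\quad\int_0^1\zeta\zeta^\top=S.
$$
*Its jumps belong to $\{\pm\mathbf e_i\}$, and its intervals of constancy have length at least $\gamma$.*

*Proof.* Write a real number as $j+s$, where $j$ lies in a given translate of $\mathbb Z$ and $|s|\le\frac12$. Round it at random to $j-1$, $j$ or $j+1$ with probabilities
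$$
\tfrac12(\tfrac12-s)^2,\qquad\tfrac34-s^2,\qquad\tfrac12(\tfrac12+s)^2 .
$$
The result has mean $j+s$ and variance $\frac14$, whatever $s$ is.

Now let $|\bar\zeta|\le1$ and $\frac14\mathbf I\le\Sigma\le(\lambda+1)\mathbf I$. Choose uniformly among the $2m$ vectors $\bar\zeta\pm\sqrt m\,(\Sigma-\frac14\mathbf I)^{1/2}\mathbf e_i$, and round the coordinates independently. This gives a distribution on $\zeta_0+\mathbb Z^m$ with mean $\bar\zeta$ and covariance $\Sigma$. It is supported in the box $|\zeta|_\infty\le\ell:=\sqrt{m(\lambda+1)}+3$.

Take a nearest-neighbor walk in this box that starts at $\zeta_0$, visits every point of $\zeta_0+\mathbb Z^m$ in the box, and ends in $[-\frac12,\frac12]^m$. Its length can be bounded in terms of $m$ and $\lambda$. Spend time $\gamma$ at each stop. This uses time $O(\gamma)$ and contributes $O(\gamma)$ to both moments.

The remaining time must therefore be distributed with a mean $\bar\zeta=O(\gamma)$ and a covariance $\Sigma=S+O(\gamma)$. For small $\gamma$, the distribution constructed above does this. Lengthen the first visit to each point accordingly. ∎

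### B. Feedback Design

Let Assumption 1 hold. If the orbit is not balanced, put $S(\theta)=\mathbf I$ and $\lambda=1$. Otherwise let $S(\theta)$ be the solution of (4) of least Frobenius norm. This function is periodic. It is measurable, being the pointwise limit as $j\to\infty$ of the minimizers of $\|S\|^2+j|H(q_\star(\theta))[S]|^2$ over $\mathbf I\le S\le\lambda\mathbf I$, which are continuous in $\theta$.

For a ripple level $b\ge0$, define
$$
A_b(\theta)=\partial_x\big(f(x,v_\star(\theta))+b^2H(q)[S(\theta)]\big)\big|_{x=x_\star(\theta)},\qquad B(\theta)=\big(f_v(x_\star,v_\star),\ x_\star'\big).
$$
The last column of $B$ corresponds to changing the speed of the controller's clock.

The pair $(A_0,B)$ is controllable on some interval $[0,T_1]$. Otherwise a nonzero solution of $p'=-A_0^\top p$ would satisfy $p^\top B=0$ on $[0,\infty)$. Then $(p,0)$ would solve the adjoint variational equation of (2) and contradict Assumption 1.

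The determinant of the controllability Gramian of $(A_b,B)$ on $[0,T_1]$ is analytic in $b$. It is therefore nonzero on some interval $[0,a_0]$, and also for arbitrarily large $b$. For $a\le a_0$ we take $b=a$. For $a>a_0$, which we consider only for balanced orbits, we fix any $b\ge a$ with nonzero determinant. *Constants in this section are uniform in $a\le a_0$, and may depend on $a$ otherwise.*

Let $\Phi$ be the transition matrix of $A_b$. Fix $\beta\ge1+\sup\|A_b\|$, and put
$$
P(\theta)^{-1}=\int_\theta^\infty e^{-2\beta(s-\theta)}\Phi(\theta,s)B(s)B(s)^\top\Phi(\theta,s)^\top ds,\qquad G=-\tfrac12B^\top P .
$$
The matrix $P$ is periodic, Lipschitz and positive definite. Differentiation gives, almost everywhere,
$$
P'+P(A_b+BG)+(A_b+BG)^\top P=-2\beta P. \tag{5}
$$
Write $\|e\|_\theta=(e^\top P(\theta)e)^{1/2}$.

The controller keeps a clock $\theta$ and uses the errors $e=x-x_\star(\theta)$ and $z=v-v_\star(\theta)$. Frame $k$ is the interval $[\theta_k,\theta_{k+1}]$, and the lengths $\Delta_k=\theta_{k+1}-\theta_k$ are nonincreasing. At the start of the frame the controller measures $e_k,z_k$ and proceeds as follows.

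1. It sets $(\nu_k,\omega_k)=G(\theta_k)e_k$ and runs the clock at the rate $dt/d\theta=1+\omega_k$.
2. It applies Claim 1, with $\lambda b^2/a^2$ in place of $\lambda$, to the vector
$$
\zeta_0=\big(z_k-\nu_k-\tfrac12\Delta_ku_\star(\theta_k)\big)/a \tag{6}
$$
and the matrix $(b/a)^2S_k$. Here $S_k$ is the mean of $S$ over the frame.
3. It fires the spike $s$ whenever $\zeta(\sigma)$ jumps by $s$, where $\sigma=(\theta-\theta_k)/\Delta_k$.

**Claim 2.** *There are $r,c>0$ such that the following holds whenever $\|e_k\|_{\theta_k}\le r$, $\Delta:=\Delta_k\le ca$ and $|\zeta_0|_\infty\le2$. With $\mu=|e_k|+a$, throughout the frame*
$$
e=e_k+O(\Delta\mu),\qquad z=\nu_k+a\zeta(\sigma)-(\sigma-\tfrac12)\Delta\,u_\star(\theta_k)+O(\Delta\mu). \tag{7}
$$
*Moreover,*
$$
\|e_{k+1}\|_{\theta_{k+1}}\le(1-\tfrac12\beta\Delta)\|e_k\|_{\theta_k}+C\Delta\,(a\Delta+\kappa a^2). \tag{8}
$$

*Proof.* Between spikes,
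$$
\begin{aligned}
e'&=(1+\omega_k)f(x_\star+e,v_\star+z)-f(x_\star,v_\star),\\
z'&=(1+\omega_k)g(x_\star+e,v_\star+z)-g(x_\star,v_\star)-u_\star .
\end{aligned}
$$
The functions $e$ and $z-a\zeta$ have no jumps. While $e$ stays in a fixed small ball and $|z-\nu_k-a\zeta|\le1$, both right-hand sides are bounded. For small $r,c$, these conditions therefore persist over the frame, $|\omega_k|\le\frac12$, and
$$
e=e_k+O(\Delta),\qquad z=\nu_k+a\zeta+O(\Delta).
$$
Hence $e'$ and $z'+u_\star(\theta_k)$ are $O(\mu)$. Integration gives (7).

Let $\langle\cdot\rangle$ denote the mean over the frame. By (7) and Claim 1,
$$
\langle z\rangle=\nu_k+O(\Delta\mu),\qquad\langle zz^\top\rangle=\nu_k\nu_k^\top+b^2S_k+O(\Delta\mu).
$$
Expand $e'$ by (3). At a cost of $O(\Delta\mu)$, we may replace $e$ by $e_k$, and freeze or unfreeze $\theta$ in the smooth coefficients of $z$, $zz^\top$ and $b^2S$. Up to $O(|e_k|^2+\Delta\mu)$, the three terms then contribute to $\langle e'\rangle$
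$$
\langle f_xe_k+\omega_kx_\star'\rangle,\qquad\langle f_v\rangle\nu_k,\qquad\big\langle b^2\partial_xH[S]\,e_k+(1+\omega_k)b^2H[S]\big\rangle,
$$
with coefficients evaluated on the reference. The final summand vanishes for a balanced orbit, and is $O(a^2)$ otherwise. Since $G$ is Lipschitz,
$$
e_{k+1}=\big(\mathbf I+\Delta\langle A_b+BG\rangle\big)e_k+\Delta\,O\big(|e_k|^2+\Delta|e_k|+a\Delta+\kappa a^2\big).
$$
The matrix multiplying $e_k$ differs by $O(\Delta^2)$ from the transition matrix of $A_b+BG$. By (5), the latter contracts the norms $\|\cdot\|_\theta$ by $\exp(-\beta\Delta)$. This gives (8) for small $r,c$. ∎

**Theorem 1.** *Under Assumption 1, there are $a_0,C,K_0>0$ and a tube $U$ around the orbit with the following properties.*

1. *Let $a\le a_0$ and $C/a\le R<\infty$. There is a feedback under which every motion starting in $U$ has accuracy $\big(C(a/R+\kappa a^2),\,K_0a\big)$. After a finite initial burst, its spikes are at least $1/R$ apart.*
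2. *Let the orbit be balanced. For every $a>0$ there is a feedback under which every motion starting in some tube around the orbit satisfies*
$$
q(t)-q_\star(t+\theta_\infty)\to0\quad\text{exponentially}
$$
*for some $\theta_\infty$. If $a\le a_0$, the tube can be taken to be $U$, and the accuracy is $(\varepsilon,K_0a)$ for every $\varepsilon>0$.*

*Proof.* Let $\theta_0$ be the phase of a nearest point of the orbit. Take $U$ so small that $\|e\|_{\theta_0}\le r/2$ initially. Finitely many simultaneous spikes would bring the vector (6) into $[-\frac12,\frac12]^m$ without changing $x$. By continuity, the same spikes fired at distinct, sufficiently close times give $\|e_0\|_{\theta_0}\le r$ and $|\zeta_0|_\infty\le2$.

Decrease $c$ and $a_0$ so that $C(a\Delta+\kappa a^2)\le\beta r/4$ in (8). Then the bound $\|e_k\|_{\theta_k}\le r$ passes to the next frame. By (7), $\nu_{k+1}-\nu_k=O(\Delta_k)$, so the next value of (6) is $\zeta(1)+O(\Delta_k/a)$. For small $c$, its sup norm is at most 2. Thus Claim 2 applies to all frames.

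For part 1, take $\Delta_k=\Delta=2/(\gamma R)$, which is at most $ca$ when $R\ge C/a$. Spikes are at least $\gamma\Delta/2=1/R$ apart. By (7) and (8), eventually
$$
|e|+|\omega_k|\le C(a\Delta+\kappa a^2),\qquad|z|\le Ca.
$$
The bound on $\omega_k$ gives $|\theta(t+s)-\theta(t)-s|\le C(a\Delta+\kappa a^2)$ for $0\le s\le T$. The stated accuracy follows.

For part 2, put $E_k=\exp(-\beta(\theta_k-\theta_0)/4)$ and $\Delta_k=caE_k$. Then $\theta_k\to\infty$, since otherwise $\Delta_k$ would be bounded below. Hence spikes do not accumulate. If $\|e_k\|_{\theta_k}\le rE_k$, then (8) with $\kappa=0$ gives
$$
\|e_{k+1}\|_{\theta_{k+1}}\le(1-\tfrac14\beta\Delta_k)rE_k\le rE_{k+1}.
$$
By induction and (7), $e$ and $\omega_k$ decay exponentially. Therefore $\theta(t)-t$ converges exponentially to some $\theta_\infty$. The velocity bound follows as before. ∎

*Remark 2.* The convergence in part 2 survives an unknown torque of known bound added to $u$. The remainder for $z$ in (7) becomes $O(\Delta)$, so $a\Delta$ in (8) becomes $\Delta$. The proof then applies with a smaller $c$.

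## IV. Lower Bounds for Arbitrary Spike Trains

This section assumes nothing about how the spikes are generated, not even causality.

### A. Error Dynamics over One Period

Consider a motion with accuracy $(\varepsilon,\rho)$, where $\varepsilon$ is below a small fixed constant. Fix a closed interval of phases $\mathcal I_0$ of length less than $\min(1,T/2)$. Every window $[\theta,\theta+T]$ contains, modulo $T$, one of the two halves of $\mathcal I_0$. Call that half $\mathcal I$. After a time shift, the inequalities of Definition 1 compare $q(t)$ with $q_\star(t)$ on $\mathcal I$. Constants may depend on $\mathcal I_0$, but not on $a$, $\varepsilon$ or the spike train.

Put $z=v-v_\star$, $\eta=y-y_\star$ and $w=L(q_\star)(q-q_\star)$, so that $w=O(\varepsilon)$. The functions $w$ and $\eta$ are continuous. Since (2) is quadratic in $(v,y)$, between spikes we have
$$
\dot w=(z,\eta)+O\big(\varepsilon(1+|z|+|\eta|)\big), \tag{9}
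$$
$$
\dot\eta=H(q_\star)[zz^\top]+\Gamma_1(t)z+\Gamma_2(t)\eta+O\big(\varepsilon(1+|z|^2)+|\eta||z|+|\eta|^2\big), \tag{10}
$$
$$
\dot z=-u_\star+\tilde g,\qquad\tilde g=O\big(\varepsilon+|z|+|\eta|+|z|^2+|\eta|^2\big), \tag{11}
$$
where $\Gamma_1,\Gamma_2$ are smooth.

Let $\mathcal I'$ be the middle half of $\mathcal I$. Fix a smooth $\psi\ge0$, supported in the interior of $\mathcal I'$, with $\int\psi=1$. Put $Z^2=\int\psi|z|^2$.

**Claim 3.** *Suppose that $|\eta|\le C_0$ on $\mathcal I'$ and $\int_{\mathcal I'}|z|^2\le C_0$. Let $\mathcal N$ be the number of spikes in $\mathcal I$. Then, with $C$ depending on $C_0$,*
$$
\int\psi|\eta|^2\le C\varepsilon,\qquad\Big|\int\psi\,H(q_\star)[zz^\top]\Big|\le C\big(\varepsilon+\sqrt\varepsilon\,Z\big),\qquad Z^2\le C\varepsilon(1+a\mathcal N). \tag{12}
$$

*Proof.* Let $h$ have bounded variation and support in the interior of $\mathcal I'$, so that $\sup|h|\le\operatorname{Var}h$. Multiplying (9) by $h$ and integrating by parts gives
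$$
\Big|\int h^\top(z,\eta)\Big|\le C\varepsilon\operatorname{Var}h. \tag{13}
$$
By (10), $\operatorname{Var}(\psi\eta)\le C$. By (11), $\operatorname{Var}(\psi z)\le C(1+a\mathcal N)$. The choices $h=(0,\psi\eta)$ and $h=(\psi z,0)$ give the first and third bounds.

For the second, multiply (10) by $\psi$ and integrate. The terms linear in $(z,\eta)$, including $\int\psi\dot\eta=-\int\dot\psi\eta$, are $O(\varepsilon)$ by (13). The remainder is estimated by the first bound and the Cauchy–Schwarz inequality. ∎

Near a definite phase, the hypotheses of Claim 3 follow from the position bound alone.

**Claim 4.** *Let the orbit be definite at $t_0$, and let $\mathcal I_0$ be a sufficiently short interval around $t_0$. For all sufficiently small $\varepsilon$, the hypotheses of Claim 3 hold with a fixed $C_0$, even if $\rho=\infty$.*

*Proof.* The set of $p$ with $H_p(q_\star(t_0))>0$ is open and nonempty, so it contains a basis. After a constant linear change of $y$, all the $H_j$ are positive definite on $\mathcal I_0$. For small $\varepsilon$, (10) and Young's inequality give
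$$
\dot\eta_j\ge c_1|z|^2-C_1(1+|\eta|_\infty^2)\quad\text{for every }j, \tag{14}
$$
with $c_1>0$ and $C_1\ge1$.

Let $d(t)$ be the distance from $t$ to the endpoints of $\mathcal I$. We show that $d(t)|\eta(t)|_\infty<1$. Suppose not, and let $t_1$ maximize this product. Then $\Lambda:=|\eta(t_1)|_\infty\ge1/d(t_1)\ge1$. For $|t-t_1|\le d(t_1)/2$, maximality gives $|\eta|_\infty\le2\Lambda$, and hence
$$
\dot\eta_j\ge c_1|z|^2-5C_1\Lambda^2.
$$

Put $l=1/(10C_1\Lambda)\le d(t_1)/2$, and choose $j$ with $|\eta_j(t_1)|=\Lambda$. Let $\mathcal J=[t_1,t_1+l]$ if $\eta_j(t_1)>0$, and $\mathcal J=[t_1-l,t_1]$ otherwise. On $\mathcal J$, the component $\eta_j$ keeps its sign and $|\eta_j|\ge\Lambda/2$. Therefore
$$
\Big|\int_{\mathcal J}\eta_j\Big|\ge\frac1{20C_1}.
$$
The same differential inequality gives $c_1\int_{\mathcal J}|z|^2\le5\Lambda$. By Cauchy–Schwarz, $\int_{\mathcal J}(1+|z|+|\eta|)\le C$ independently of $\Lambda$. Integrating (9) over $\mathcal J$ now gives $|\int_{\mathcal J}\eta_j|\le C\varepsilon$. For small $\varepsilon$ this is a contradiction.

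Thus $\eta$ is bounded on $\mathcal I'$, and integrating (14) bounds $\int_{\mathcal I'}|z|^2$. ∎

### B. The Unavoidable Ripple

Spikes cannot change $z$ modulo $a\mathbb Z^m$. For $k\in\mathbb Z^m$, the function $\chi_k=\exp(2\pi i\,k^\top z/a)$ therefore has no jumps. By (11), every smooth $h$ supported in the interior of $\mathcal I$ satisfies
$$
\int h\,(k^\top u_\star)\chi_k=\int h\,(k^\top\tilde g)\chi_k+\frac a{2\pi i}\int\dot h\,(\chi_k-1). \tag{15}
$$
The spike times do not appear in this identity.

**Claim 5.** *Let Assumption 2 hold, let $K'\ge1$, and put $\alpha=(2K')^{1-m}/8$. For all sufficiently small $a$, every motion with $\varepsilon\le a$ and $|z|,|\eta|\le K'a$ on $\mathcal I$ satisfies*
$$
\int\psi\,zz^\top\ge\alpha^2a^2\,\mathbf I .
$$

*Proof.* Suppose the bound fails along a sequence $a\to0$, in unit directions converging to $\mathbf n$. Since $\tilde g=O(a)$, the right-hand side of (15) tends to zero for fixed $h$ and $k$. For $k\ne0$, the open set where $k^\top u_\star\ne0$ has full measure. Hence $\psi$ can be approximated in $L^1$ by functions $h\,k^\top u_\star$, and $\int\psi\chi_k\to0$.

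Along a subsequence, the images of $\psi\,dt$ under $z/a$ converge weakly to a probability measure $\mathsf P$ on the ball of radius $K'$. Its projection to $\mathbb R^m/\mathbb Z^m$ has zero Fourier coefficients for $k\neq0$, so that projection is uniform. Consequently $\mathsf P$ is dominated by Lebesgue measure on each unit cube, and hence on $\mathbb R^m$.

The slab $|\mathbf n^\top\zeta|\le2\alpha$ thus has probability at most $4\alpha(2K')^{m-1}=\frac12$. It follows that $\int(\mathbf n^\top\zeta)^2d\mathsf P\ge2\alpha^2$. By the choice of the sequence, this integral is at most $\alpha^2$, a contradiction. ∎

**Theorem 2.**

1. *Suppose that the orbit is definite at a phase where $u_\star\neq0$. There is $c>0$ such that, for every $a>0$, every motion with accuracy $(\varepsilon,\infty)$ satisfies*
$$
\varepsilon\ge c\min(1,a^2).
$$
2. *Let Assumption 2 hold. For every $K>0$ there are $c,a_1>0$ such that every motion with $a\le a_1$, accuracy $(\varepsilon,Ka)$ and firing rate at most $R\in[1/a,\infty]$ satisfies*
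$$
\varepsilon\ge c\,(a/R+\kappa a^2).
$$

*Proof.* For part 1 we may assume that $\varepsilon$ is small. Choose $\mathcal I_0$ as in Claim 4, and so short that $k^\top u_\star\ge c$ on it for some $k=\pm\mathbf e_i$. Definiteness and (12) give $cZ^2\le C(\varepsilon+\sqrt\varepsilon Z)$, so $Z^2\le C\varepsilon$. Together with the first bound in (12), this yields
$$
\int\psi\,(|z|+|\tilde g|)\le C\sqrt\varepsilon .
$$
Apply (15) with $h=\psi^2$, using $|\dot h|\le C\psi$ and $|\chi_k-1|\le2\pi|z|/a$:
$$
c\le\int\psi^2k^\top u_\star\le\Big|\int\psi^2(k^\top u_\star)\chi_k\Big|+C\int\psi|\chi_k-1|\le C\sqrt\varepsilon\,\Big(1+\frac1a\Big).
$$
This proves part 1.

For part 2 we may assume $\varepsilon\le a^2$, since $a/R\le a^2$. Then $|z|,|\eta|\le K'a$ throughout the window, with $K'\ge1$ independent of $\mathcal I_0$. Claims 3 and 5 apply for small $a$.

If $R<\infty$, there are arbitrarily late windows with at most $2RT$ spikes. On such a window, Claim 5 and the third bound in (12) give
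$$
\alpha^2a^2\le Z^2\le C\varepsilon(1+2aRT)\le C\varepsilon aR.
$$
Hence $\varepsilon\ge ca/R$.

Now suppose that the orbit is not balanced. Then (4) with $\lambda=(K'/\alpha)^2$ has no solution at some phase $t_0$. By scaling and compactness, there is $c_0>0$ such that
$$
|H(q_\star(t_0))[S]|\ge2c_0\quad\text{whenever}\quad\alpha^2\mathbf I\le S\le K'^2\mathbf I .
$$
Choose $\mathcal I_0$ around $t_0$ so short that $H(q_\star(t))[\zeta\zeta^\top]$ differs from its value at $t_0$ by at most $c_0$ for all $|\zeta|\le K'$. By Claim 5, the displayed bound applies to $S=a^{-2}\int\psi zz^\top$. Using (12) and $Z\le K'a$, we obtain
$$
c_0a^2\le\Big|\int\psi\,H(q_\star)[zz^\top]\Big|\le C(\varepsilon+a\sqrt\varepsilon).
$$
Hence $\varepsilon\ge ca^2$. ∎

*Remark 3.* For $a\le1$, part 1 also holds for integrable pulses of area $\pm a$, provided they occupy a sufficiently small fraction of every window. The estimates of $z$, $\eta$ and $\tilde g$ in its proof rest on (9) and (10), which do not involve $u$. In the definition of $\chi_k$, subtract from $z$ the impulse already delivered by unfinished pulses. Then (15) still holds, and during pulses one uses $|\chi_k-1|\le2$.

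### C. The Accuracy Law

Let $\mathcal E_K(a,R)$ be the infimum of $\varepsilon$ over all motions of amplitude $a$ with firing rate at most $R$ and accuracy $(\varepsilon,Ka)$.

**Theorem 3.** *Let Assumption 1 hold.*

1. *Let Assumption 2 also hold, and fix $K\ge K_0$. There are $c,C>0$ such that, for all sufficiently small $a$ and all $R\in[C/a,\infty]$,*
$$
\begin{aligned}
c\,a/R&\le\mathcal E_K(a,R)\le C\,a/R&&\text{if the orbit is balanced},\\
c\,a^2&\le\mathcal E_K(a,R)\le C\,a^2&&\text{otherwise}.
\end{aligned}
$$
*The upper bounds are attained by feedback, from a tube independent of $a$ and $R$.*
2. *Let $m=1$, let $u_\star$ vanish on no interval, and fix any $a>0$. Motions with arbitrarily small position error exist if and only if $H(q_\star(t))\equiv0$. In that case a feedback gives local exponential convergence of the positions, up to a time shift.*

*Proof.* Part 1 combines Theorem 1 with part 2 of Theorem 2.

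For part 2, if $H\equiv0$ along the orbit, apply part 2 of Theorem 1. Otherwise the orbit is definite on an interval of phases. That interval contains a phase with $u_\star\neq0$, so part 1 of Theorem 2 applies. ∎

## V. APPLICATION TO BENCHMARK ROBOTS

Suppose that the motors drive the first $m$ joints of a Lagrangian system with potential forces and, possibly, viscous friction. Take $D=\mathbf I$. The *apparent inertia* $J=(F^\top M^{-1}F)^{-1}$ is the quadratic form obtained by minimizing $\dot q^\top M\dot q$ over the passive velocities. Hamilton's equations give
$$
H_j=-\frac12\frac{\partial J^{-1}}{\partial q_{m+j}}=\frac12J^{-1}\frac{\partial J}{\partial q_{m+j}}J^{-1}.
$$
Balance and definiteness can thus be tested on the derivatives of $J$ with respect to the passive coordinates.

### A. Passive Pivot

For the Acrobot, the inertia-wheel pendulum, and any planar chain whose only passive joint is the base pivot, $M$ does not depend on the passive angle. Every orbit is balanced. Under Assumption 1, spikes of any amplitude can make the positions converge.

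### B. Passive Last Link

Let a passive planar link with absolute angle $\varphi$ be hinged at a point moved by the motors. Let $X\in\mathbb R^{2\times m}$ be the Jacobian of that point, and let $\mathbf n(\varphi)$ be the unit normal to the link. If the center of mass is off the hinge, then $J=J_0-cX^\top\mathbf n\mathbf n^\top X$, where $c>0$ and $J_0,X$ do not depend on $\varphi$. Hence
$$
\partial_\varphi J=-cX^\top(\mathbf n'\mathbf n^\top+\mathbf n\mathbf n'^\top)X .
$$

With one motor, as in the cart-pole and the Pendubot, this is nonzero unless the link is parallel or perpendicular to $X$. The floor $c\min(1,a^2)$ holds as soon as the load is nonzero at one such phase.

With two motors and $X$ invertible along the orbit,
$$
\operatorname{tr}\big(\partial_\varphi J\,(X^\top X)^{-1}\big)=-2c\,\mathbf n^\top\mathbf n'=0,
$$
so the orbit is balanced. This covers a three-link arm with a passive wrist whose elbow is never straight or folded. Under Assumption 1, the second motor removes the floor, although the robot remains underactuated and $H\ne0$.

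### C. Butterfly Robot

Assume ideal rolling, as in [1], and let $\vartheta$ be the angle of the link. In the link frame, let $\mathbf r(s)$ be the curve of the ball's center, parametrized counterclockwise by arc length, and put $\mathbf t=\mathbf r'$. Let the ball have mass $m_b$, radius $r_b$ and moment of inertia $m_rr_b^2$. Twice the kinetic energy is
$$
\big(I_0+m_b(\mathbf r\cdot\mathbf t)^2\big)\dot\vartheta^2+m_b\big(\dot s+(\mathbf r\times\mathbf t)\dot\vartheta\big)^2+m_r(\dot s+r_b\dot\vartheta)^2,
$$
where $I_0$ is the inertia of the link. Minimizing over $\dot s$ gives
$$
J(s)=I_0+m_b(\mathbf r\cdot\mathbf t)^2+\frac{m_bm_r}{m_b+m_r}(\mathbf r\times\mathbf t-r_b)^2 .
$$
At the points nearest to and farthest from the axis, $\mathbf r\cdot\mathbf t=0$ and $\mathbf r\times\mathbf t=|\mathbf r|>r_b$. The two values of $J$ therefore differ. Every rotation that carries the ball past both points, including the one in [1], is definite on an interval of phases. If the load carried by the spikes vanishes on no interval, no firing strategy has position error below $c\min(1,a^2)$.

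## VI. CONCLUSIONS

For orbits with a controllable transverse linearization and a nonresonant load, condition (4) determines the order of the best position accuracy attainable with small spikes and $O(a)$ velocity error. On a balanced orbit, the error is inversely proportional to the firing rate. On any other orbit, firing faster than order $1/a$ gains at most a constant factor. The obstruction is quadratic in the velocity error, so the transverse linearization cannot detect it.

The bounds are sharp in order, and their constants have not been determined. They concern the motion over a period, including its timing, rather than the distance to the geometric path alone. Multi-input orbits that are neither balanced nor definite at any phase are classified here only when the velocity error is $O(a)$. Finally, the controller uses the full state and a clock, and its realization by integrate-and-fire neurons remains open.
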